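# Asymptotic Normality by Sign Rounding: A Short Proof for One-Shot Federated Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot federated quantile regression, agents with different features fit local models, and a server combines the fits by weighted least squares. The main theorem of Anonymous (n.d.) states that the combined estimator is asymptotically normal for all weights, and identifies the weights of smallest covariance. We give an elementary proof of about one page. It applies the subgradient inequality at one lattice point, chosen so that the score has the same coordinate signs as the error to be bounded. This replaces both lemmas of the standard convexity method and needs no preliminary consistency or rate. The theorem as printed omits a condition on the population score that its proof uses, and is false without it. We show that this condition is necessary as well as sufficient, so our proof covers every case in which the theorem holds. The condition is automatic when the noise is independent of the features.

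## 1 Introduction

Federated quantile regression estimates a conditional quantile from data that remain with several agents. When each agent records only some features, its fit estimates a transformed version of the coefficient vector, and the server must undo these transformations. Anonymous (n.d.), hereafter *the source paper*, does this by weighted least squares. Its main result, Theorem 4.5, gives the limit law and the optimal weights.

The difficulty lies in linearizing the local estimators. Their score is a step function, which is easy to expand at a fixed point but not at the estimator itself. The source paper asserts the latter expansion in its equation (14), with a reference to Knight's identity and no bound on the remainder. The usual complete proofs first make an approximation uniform over a neighborhood and then locate the minimizer. We show that expansions at finitely many fixed points locate it directly.

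### 1.1 Main Contribution

1. We give a short proof of asymptotic normality and of the optimality of the weights (Appendices A.1 and A.2). Its tools are Chebyshev's inequality, dominated convergence, the i.i.d. central limit theorem and Slutsky's theorem.
2. We determine the exact scope of the theorem. Counterexamples show that the printed assumptions do not suffice, and a converse shows that our one additional condition cannot be weakened. The short proof depends on neither.

### 1.2 Related Work

**Asymptotics of quantile regression.** The limit law of a single fit is classical (Koenker & Bassett, 1978), also under misspecification (Angrist et al., 2006). The simplest complete proofs we know use convexity (Haberman, 1989; Pollard, 1991; Niemiro, 1992; Knight, 1998), as does the recent treatment of Brunel (2025). Our benchmark is the streamlined version of Hjort & Pollard (1993).

| Task | Hjort & Pollard (1993) | This paper |
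|---|---|---|
| Expand at a fixed point | Second-order expansion of the loss | First-order expansion of the score |
| Make the expansion uniform on compact sets | Their Lemma 1, quoted from earlier work | Not needed |
| Locate the minimizer | Their Lemma 2, a comparison over a random sphere | One inequality at one lattice point |

**Monotonicity and discretization.** Trapping a scalar estimator between two points where its score has opposite signs is an old argument (Huber, 1964). Monotonicity of vector scores was exploited by Jurečková (1977), Brown (1985) and Ritov (1987). Testing a solution against the operator at other points is the device of Minty (1962). Rounding a random point to a lattice to avoid uniformity is due to Le Cam (see van der Vaart, 1998, Section 5.7). What we add is the choice of the rounding direction by the signs of the error, which we have not seen elsewhere.

**Aggregation across feature sets.** The aggregation rule and the matrices $T_m$ below come from the least squares work of Cheng et al. (2023). Optimality of inverse-covariance weights is the theorem of Aitken (1935), whose usual proof we include.

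## 2 Preliminaries

**Quantile regression.** Fix $\tau\in(0,1)$ and let $\rho_\tau(t)=t(\tau-I\{t<0\})$. The model is
$$y=x^\top\beta^\star+\xi,\qquad \mathbb P(\xi\le0\mid x)=\tau,\qquad x\in\mathbb R^d .$$
Each of $M$ agents has $n$ draws from this model, and all draws are independent. Limits are taken as $n\to\infty$ with $M$ and $d$ fixed. Unmarked norms are Euclidean or operator norms.

**Heterogeneous structured data.** Agent $m$ sees $y$ and $x_{m+}=\Pi_{m+}x$, where $\Pi_{m+}$ selects $d_m$ coordinates. The other coordinates form $x_{m-}$. Put $\Sigma=\mathbb E[xx^\top]$, $\Sigma_{m+}=\mathbb E[x_{m+}x_{m+}^\top]$ and $\Sigma_{m\pm}=\mathbb E[x_{m+}x_{m-}^\top]$. The transformation, local residual and population score of agent $m$ are
$$T_m=\Sigma_{m+}^{-1}\Pi_{m+}\Sigma,\qquad e_m=y-x_{m+}^\top T_m\beta^\star,\qquad g_m(h)=\mathbb E\big[x_{m+}\big(I\{e_m<x_{m+}^\top h\}-\tau\big)\big].$$

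With the observed coordinates listed first, the source paper writes $T_m=[\,I\;\;A^{-1}B\,]$. Here $A=\mathbb E[w\,x_{m+}x_{m+}^\top]$ and $B=\mathbb E[w\,x_{m+}x_{m-}^\top]$ for a density weight $w=w(x_{m+})$. For centered Gaussian features this is the same matrix, since conditioning on $x_{m+}$ gives $B=A\Sigma_{m+}^{-1}\Sigma_{m\pm}$. As in that paper's theory, $T_m$ is treated as known.

## 3 Methodology

We recall the estimator of the source paper.

**Step 1: Local estimation.** Agent $m$ computes any measurable minimizer
$$\tilde\beta_m\in\arg\min_{b\in\mathbb R^{d_m}}\sum_{i=1}^n\rho_\tau\big(y_{i,m}-x_{i,m+}^\top b\big).$$

**Step 2: Aggregation.** Given symmetric positive definite weights $W=(W_1,\dots,W_M)$, the server forms
$$\widehat\beta(W)=\sum_m K_m\tilde\beta_m,\qquad K_m=H^{-1}T_m^\top W_m,\qquad H=\sum_m T_m^\top W_mT_m .$$

**Step 3: Distribution.** Agent $m$ receives $T_m\widehat\beta(W)$.

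## 4 Theoretical Properties

We use the three assumptions of the source paper, and make explicit the nondegeneracy that its formulas presuppose.

**Assumption 4.1 (Features).** $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

**Assumption 4.2 (Coverage).** Every coordinate is observed by some agent.

**Assumption 4.3 (Density).** Given $x_{m+}$, the residual $e_m$ has a density $f_m(\cdot\mid x_{m+})$ that is continuous at $0$. The matrix $A_m=\mathbb E[f_m(0\mid x_{m+})x_{m+}x_{m+}^\top]$ is finite and invertible.

The source paper uses one symbol for both $\xi$ and $e_m$. We follow its proof of Theorem 4.5, which defines that symbol as $e_m$. Example 5.1 rules out the other reading.

Define
$$V_m=\mathbb E\big[(\tau-I\{e_m<0\})^2x_{m+}x_{m+}^\top\big],\qquad W_m^\star=A_mV_m^{-1}A_m .$$
Both are positive definite, since $V_m\succeq\min(\tau,1-\tau)^2\,\Sigma_{m+}$.

The original proof also uses that the population score vanishes at $T_m\beta^\star$ and has derivative $A_m$ there. We need only the following weak form:
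$$\sqrt n\,g_m(u/\sqrt n)\longrightarrow A_mu\qquad\text{for every }m\text{ and every fixed }u\in\mathbb R^{d_m}.\tag{S}$$
This condition concerns the law of a single observation. Section 4.1 verifies it from primitive conditions and shows that it is necessary.

**Lemma 4.4 (Sign rounding).** *Let $A$ be an invertible $p\times p$ matrix. Let $U_n,Z_n$ be random vectors in $\mathbb R^p$ with $Z_n=O_p(1)$. Suppose that random maps $G_n:\mathbb R^p\to\mathbb R^p$ satisfy, for each fixed $u$,*
$$G_n(u)^\top(U_n-u)\le0\qquad\text{and}\qquad G_n(u)=Au-Z_n+o_p(1).$$
*Then $U_n=A^{-1}Z_n+o_p(1)$.*

**Theorem 4.5 (Asymptotic normality and optimal weights).** *Let Assumptions 4.1–4.3 hold. For all positive definite weights $W$, the matrix $H$ is invertible and*
$$C(W):=H^{-1}\Big(\sum_mT_m^\top W_m(W_m^\star)^{-1}W_mT_m\Big)H^{-1}\;\succeq\;C(W^\star)=\Big(\sum_mT_m^\top W_m^\star T_m\Big)^{-1}.\tag{1}$$
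*If (S) holds, then for all such $W$,*
$$\sqrt n\,\big(\widehat\beta(W)-\beta^\star\big)\xrightarrow{d}\mathcal N\big(0,C(W)\big).\tag{2}$$

**Remark 4.6.** The proof uses no moment of the noise and no uniqueness of the local minimizers. From Assumption 4.1 it uses only that $\Sigma$ is finite and positive definite.

### 4.1 Exact Scope of the Theorem

**Proposition 4.7 (Verifying the condition).** *Under Assumptions 4.1–4.3, condition (S) holds in each of the following cases.*

*(a) For every $m$, $g_m(0)=0$, and there are $\delta>0$ and a function $b$ such that $f_m(t\mid x_{m+})\le b(x_{m+})$ for $|t|\le\delta$ and $\mathbb E[b(x_{m+})\|x_{m+}\|^2]<\infty$.*

*(b) The noise $\xi$ is independent of $x$.*

**Proposition 4.8 (Necessity).** *Under Assumptions 4.1–4.3, if (2) holds for all positive definite weights, then (S) holds.*

Thus (S) excludes exactly those distributions for which the printed conclusion is false.

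### 4.2 Estimated Weights

Theorem 4.8 of the source paper concerns estimated weights, and follows from the same argument.

**Corollary 4.9.** *Suppose that Assumptions 4.1–4.3 and (S) hold, and that $\widehat W_m\xrightarrow{p}W_m^\star$ for all $m$. Then*
$$\sqrt n\big(\widehat\beta(\widehat W)-\beta^\star\big)\xrightarrow{d}\mathcal N\big(0,C(W^\star)\big),\qquad \sqrt n\,T_m\big(\widehat\beta(\widehat W)-\beta^\star\big)\xrightarrow{d}\mathcal N\big(0,T_mC(W^\star)T_m^\top\big).$$
*One such choice is $\widehat W_m=\widehat A_m\widehat V_m^{-1}\widehat A_m$, where*
$$\widehat A_m=\frac1n\sum_i f_m(0\mid x_{i,m+})\,x_{i,m+}x_{i,m+}^\top,\qquad \widehat V_m=\frac1n\sum_i\big(\tau-I\{y_{i,m}<x_{i,m+}^\top\tilde\beta_m\}\big)^2x_{i,m+}x_{i,m+}^\top .$$

As in the source paper, $\widehat A_m$ uses the true density. In place of $\widehat V_m$, that paper prints the outer product of the averaged score. This has rank at most one and cannot be inverted when $d_m\ge2$.

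## 5 Examples

Three exact calculations show why the printed statement needs correction. All have $\tau=1/2$. In the first two, $d=M=2$, $\Sigma=I$, $\beta^\star=(0,1)^\top$, and agent $m$ sees coordinate $m$. Then $e_1=x_2+\xi$, $e_2=\xi$, and $\widehat\beta(W)=(\tilde\beta_1,\tilde\beta_2)^\top$ for all $W$.

**Example 5.1 (The density must be that of the local residual).** Let $\xi\sim\mathcal N(0,1)$ be independent of $x$. Then $e_1\sim\mathcal N(0,2)$, so $A_1=(4\pi)^{-1/2}$ and $V_1=1/4$. By Theorem 4.5 and Proposition 4.7(b), $\sqrt n\,\tilde\beta_1$ has limiting variance $\pi$. Using the density of $\xi$ would give $\pi/2$.

**Example 5.2 (The score need not vanish).** Let $\eta\sim\mathcal N(0,1)$ be independent of $x$. Put $\xi=\eta$ if $x_1x_2>0$, and $\xi=2\eta$ otherwise. The conditional densities of both $\xi$ and $e_m$ given $x_{m+}$ are continuous and bounded, and their values at $0$ are bounded away from zero. So the assumptions hold under either reading. With $\Phi$ the standard normal distribution function,
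$$\mathbb P(e_1<0\mid x_1)=\tfrac12-c\,\operatorname{sign}(x_1),\qquad c=\tfrac12\,\mathbb E\big[\Phi(|x_2|)-\Phi(|x_2|/2)\big]>0 .$$
Hence $g_1(0)=-c\,\mathbb E|x_1|<0$, and by continuity $g_1(h)<0$ for some $h>0$. By the law of large numbers, the convex empirical loss has negative slope at $h$ with probability tending to one. In that event $\tilde\beta_1\ge h$, so the estimator is inconsistent.

**Example 5.3 (Continuity of the density does not give the derivative).** Let $d=M=1$ and $x\sim\mathcal N(0,1)$. Given $x\neq1$, let $\xi$ be an equal mixture of $\mathcal N(0,1)$ and the uniform law on $\{t:(x-1)^2\le|t|\le2(x-1)^2\}$. Near $0$, each conditional density is half the standard normal density. So the assumptions hold, and $g_1(0)=0$ by symmetry. However, for $0<h<1$ and a constant $c>0$,
$$g_1(h)=\mathbb E\big[|x|\,I\{0\le\xi<|x|h\}\big]\ge\tfrac14\,\mathbb P\big(1<x\le1+\sqrt{h/2}\big)\ge c\sqrt h .$$
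Thus (S) fails, and so does (2) by Proposition 4.8.

## 6 Conclusion

The limit law of the one-shot estimator follows from a subgradient inequality, a variance bound and a rounding step. It holds for all weights exactly when the population scores satisfy (S). Like the original theorem, our result treats a fixed number of agents and known matrices $T_m$. A growing number of agents or estimated $T_m$ would require further analysis.

## References

A. C. Aitken. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh*, 55, 1935.

J. Angrist, V. Chernozhukov, and I. Fernández-Val. Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica*, 74, 2006.

Anonymous. One-shot weighted ensemble estimation for federated quantile regression: Optimal statistical guarantees under heterogeneous structured data. Manuscript under review, n.d.

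B. M. Brown. Multiparameter linearization theorems. *Journal of the Royal Statistical Society B*, 47, 1985.

V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

C. Cheng, G. Cheng, and J. C. Duchi. Collaboratively learning linear models with structured missing data. *Advances in Neural Information Processing Systems*, 36, 2023.

S. J. Haberman. Concavity and estimation. *Annals of Statistics*, 17, 1989.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

J. Jurečková. Asymptotic relations of M-estimates and R-estimates in linear regression model. *Annals of Statistics*, 5, 1977.

K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 1998.

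R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal*, 80, 1995.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 20, 1992.

D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 1991.

Y. Ritov. Tightness of monotone random fields. *Journal of the Royal Statistical Society B*, 49, 1987.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Theoretical Proofs

Sections A.1 and A.2 contain the whole proof of the main theorem. Sections A.3–A.5 prove the complementary results.

### A.1 Proof of Lemma 4.4

*Proof.* Fix $\varepsilon,L>0$. Let $\Lambda$ be the finite set of $s\in\varepsilon\mathbb Z^p$ with $\|s\|_\infty\le L+3\varepsilon$. With probability tending to one,
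$$\|G_n(A^{-1}s)-(s-Z_n)\|_\infty\le\varepsilon\qquad\text{for all }s\in\Lambda .$$
Suppose that this holds and that $\|Z_n\|_\infty\le L$.

Put $D=U_n-A^{-1}Z_n$, and choose signs $\sigma_j\in\{\pm1\}$ with $\sigma_jD_j=|D_j|$. Every closed interval of length $\varepsilon$ meets $\varepsilon\mathbb Z$, so some $s\in\Lambda$ satisfies
$$2\varepsilon\le\sigma_j(s-Z_n)_j\le3\varepsilon\qquad\text{for all }j .$$
Then $\gamma=G_n(A^{-1}s)$ satisfies $\varepsilon\le\sigma_j\gamma_j\le4\varepsilon$ for all $j$. Therefore
$$\varepsilon\|D\|_1\le\gamma^\top D=\underbrace{\gamma^\top(U_n-A^{-1}s)}_{\le\,0}+\gamma^\top A^{-1}(s-Z_n)\le12p\|A^{-1}\|\,\varepsilon^2 .$$
It follows that
$$\limsup_n\mathbb P\big(\|D\|_1>12p\|A^{-1}\|\varepsilon\big)\le\limsup_n\mathbb P\big(\|Z_n\|_\infty>L\big).$$
The right side tends to $0$ as $L\to\infty$, and $\varepsilon$ is arbitrary. ∎

### A.2 Proof of Theorem 4.5

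*Proof.* **One agent.** Fix $m$ and drop it from the notation. Write $(X_i,e_i)$ for the agent's copies of $(X,e)=(x_{m+},e_m)$. Put $U_n=\sqrt n(\tilde\beta-T\beta^\star)$ and
$$G_n(u)=\frac1{\sqrt n}\sum_iX_i\big(I\{e_i<X_i^\top u/\sqrt n\}-\tau\big).$$
Let $h_n(u)=\mathbb EG_n(u)=\sqrt n\,g(u/\sqrt n)$ and $Z_n=h_n(0)-G_n(0)$.

Since $\rho_\tau(a)=\max\{\tau a,(\tau-1)a\}$, we have $\rho_\tau(a)-\rho_\tau(b)\ge(a-b)(\tau-I\{b<0\})$ for all $a,b$. Take $a=e_i-X_i^\top U_n/\sqrt n$ and $b=e_i-X_i^\top u/\sqrt n$, and sum over $i$. The left side is at most $0$ because $\tilde\beta$ is a minimizer. Hence
$$G_n(u)^\top(U_n-u)\le0 .\tag{3}$$

For fixed $u$, the vector $G_n(u)-G_n(0)$ is a sum of i.i.d. terms. The trace of its covariance is at most
$$\mathbb E\big[\|X\|^2I\{|e|\le|X^\top u|/\sqrt n\}\big],$$
which tends to $0$ by dominated convergence, as $\mathbb P(e=0)=0$. Chebyshev's inequality gives
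$$G_n(u)=h_n(u)-Z_n+o_p(1).\tag{4}$$

Condition (S) says that $h_n(u)\to Au$. At $u=0$ it forces $g(0)=0$, so $Z_n\xrightarrow{d}\mathcal N(0,V)$ by the central limit theorem. Lemma 4.4 now gives
$$U_n=A^{-1}Z_n+o_p(1)\xrightarrow{d}\mathcal N\big(0,A^{-1}VA^{-1}\big)=\mathcal N\big(0,(W_m^\star)^{-1}\big).$$

**Aggregation.** If $v^\top Hv=0$, then $T_mv=0$, and so $\Pi_{m+}\Sigma v=0$, for every $m$. Coverage gives $\Sigma v=0$, hence $v=0$. Thus $H$ is invertible. Since $\sum_mK_mT_m=I$,
$$\sqrt n\big(\widehat\beta(W)-\beta^\star\big)=\sum_mK_mU_{n,m}.\tag{5}$$
The agents are independent. So under (S) this sum converges to the centered normal law with covariance $\sum_mK_m(W_m^\star)^{-1}K_m^\top=C(W)$, which proves (2).

**Optimal weights.** The formula for $C^\star=C(W^\star)$ in (1) follows by substitution. Let $K_m^\star=C^\star T_m^\top W_m^\star$. Then $\sum_mK_m(W_m^\star)^{-1}K_m^{\star\top}=\sum_mK_mT_mC^\star=C^\star$, and therefore
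$$C(W)-C^\star=\sum_m(K_m-K_m^\star)(W_m^\star)^{-1}(K_m-K_m^\star)^\top\succeq0 .\qquad∎$$

### A.3 Proof of Proposition 4.7

*Proof.* (a) Use the notation of A.2, and let $F_X(t)=\mathbb P(e<t\mid X)$. Considering $|t|\le\delta$ and $|t|>\delta$ separately gives $|F_X(t)-F_X(0)|\le(b(X)+1/\delta)|t|$ for all $t$. Also $F_X'(0)=f(0\mid X)$, by continuity of the density. Since $g(0)=0$, dominated convergence yields
$$h_n(u)=\mathbb E\Big[X\sqrt n\big(F_X(X^\top u/\sqrt n)-F_X(0)\big)\Big]\longrightarrow\mathbb E\big[f(0\mid X)XX^\top\big]u=Au .$$

(b) Write $e=v+\xi$ with $v=x^\top\beta^\star-X^\top T\beta^\star$. The definition of $T$ gives $\mathbb E[Xv]=0$, so the jointly Gaussian $X$ and $v$ are independent. As $\xi$ is independent of $(X,v)$, the residual $e$ is independent of $X$. Hence $g(0)=(\mathbb P(e<0)-\tau)\,\mathbb EX=0$. The density may be taken not to depend on $X$, and it is bounded near $0$ by continuity. So (a) applies with constant $b$. ∎

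### A.4 Proof of Proposition 4.8

The third step below is modeled on the uniqueness of monotone transport maps (McCann, 1995), but does not use that theorem. The fourth is Minty's argument.

*Proof.* **Step 1: Reduction to one agent.** Relations (3), (4) and (5) were proved without (S). By (2) and (5), for every $W$,
$$\sum_kT_k^\top W_kU_{n,k}\xrightarrow{d}\mathcal N\Big(0,\sum_kT_k^\top W_k(W_k^\star)^{-1}W_kT_k\Big).$$
Each $T_k^\top U_{n,k}$ is the difference of two such sums, obtained by changing $W_k$ from $I$ to $2I$. It is therefore tight. Now take $W_m=I$ and $W_k=\delta I$ for $k\ne m$, and let $\delta\downarrow0$. Tightness of the other terms gives $T_m^\top U_{n,m}\xrightarrow{d}\mathcal N(0,T_m^\top(W_m^\star)^{-1}T_m)$. Since $\Pi_{m+}T_m^\top=I$, we obtain, dropping $m$,
$$U_n\xrightarrow{d}\mathcal N(0,A^{-1}VA^{-1}).$$
This law has full support. The sequence $Z_n$ is tight by the central limit theorem.

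**Step 2: Each sequence $h_n(u)$ is bounded.** Otherwise, along a subsequence, $\|h_n(u)\|\to\infty$ and $h_n(u)/\|h_n(u)\|$ tends to a unit vector $\theta$. Dividing (3) by $\|h_n(u)\|$ and using (4) gives $\theta^\top(U_n-u)\le o_p(1)$. This contradicts full support. In particular, $h_n(0)=\sqrt n\,g(0)$ is bounded. So $g(0)=0$ and $Z_n\xrightarrow{d}\mathcal N(0,V)$.

**Step 3: The joint limit.** Take a subsequence along which $(U_n,Z_n)\xrightarrow{d}(U,Z)$, and let $\Gamma$ be the support of the limit law. Fix any $u$, and let $h$ be any limit point of $h_n(u)$ along this subsequence. By (3) and (4), $(h-Z)^\top(U-u)\le0$ almost surely. By continuity,
$$(h-z)^\top(v-u)\le0\qquad\text{for all }(v,z)\in\Gamma .\tag{6}$$
Moreover, with $F_X$ as in A.3,
$$u^\top h_n(u)=\mathbb E\Big[X^\top u\,\sqrt n\big(F_X(X^\top u/\sqrt n)-F_X(0)\big)\Big].$$
The integrand is nonnegative, so Fatou's lemma gives $u^\top h\ge u^\top Au$.

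Given $(v,z)\in\Gamma$ and $0<t<1$, apply these two inequalities with $u=tv$. They give $z^\top v\ge h^\top v\ge t\,v^\top Av$. Letting $t\uparrow1$ shows that $Z^\top U\ge U^\top AU$ almost surely. Both $Z$ and $AU$ have law $\mathcal N(0,V)$, so
$$\mathbb E\big[(Z-AU)^\top A^{-1}(Z-AU)\big]=2\,\mathbb E\big[U^\top AU-Z^\top U\big]\le0 .$$
As $A\succ0$, we get $Z=AU$ almost surely. Hence $\Gamma=\{(v,Av):v\in\mathbb R^{d_m}\}$.

**Step 4: The limit of $h_n(u)$.** For arbitrary $u$ and $h$ as in (6), take $v=(u+A^{-1}h)/2$ and $z=Av$. Then $(h-Au)^\top A^{-1}(h-Au)\le0$, so $h=Au$. Every subsequence has a further subsequence along which $(U_n,Z_n)$ converges in law and $h_n(u)$ converges. Therefore $h_n(u)\to Au$, which is (S). ∎

### A.5 Proof of Corollary 4.9

*Proof.* With probability tending to one, the matrices $\widehat K_m$ built from $\widehat W$ are defined and satisfy (5). They converge in probability to $K_m^\star$, so Slutsky's theorem gives both limits.

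For the stated weights, fix an agent. The law of large numbers gives $\widehat A\xrightarrow{p}A$ and
$$\bar V:=\frac1n\sum_i(\tau-I\{e_i<0\})^2X_iX_i^\top\xrightarrow{p}V .$$
For each $\delta>0$, A.2 shows that $\|\tilde\beta-T\beta^\star\|\le\delta$ with probability tending to one. On that event,
$$\|\widehat V-\bar V\|\le\frac1n\sum_i\|X_i\|^2I\{|e_i|\le\delta\|X_i\|\}.$$
The mean of the right side does not depend on $n$ and tends to $0$ as $\delta\downarrow0$. Markov's inequality gives $\widehat V\xrightarrow{p}V$, and hence $\widehat W_m\xrightarrow{p}W_m^\star$. ∎
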